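# Exact Partitioning of High-order Models under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much signal is needed to partition an $m$-degree Homogeneous Polynomial Model exactly, as a function of the independence of its entries. Suppose that the entries are bounded and $k$-wise independent, with $\log n\le k\le n$, and that the labels first enter their mean at degree $d$. Then the threshold for the signal-to-noise ratio per vertex is $\log n+(n/k)^{d/2-1}$. Below a constant multiple of it, every estimator fails, whatever its running time. A convex program extending that of Ke and Honorio attains it up to a polylogarithmic factor for every $k$. We attain it up to a constant when $k\le n^{1/2-\varepsilon}$, when $k$ is close to $n$, and when $d\le2$.

## 1 Introduction

Many networks record interactions among several entities at once, and high-order partitioning asks for the hidden groups behind these records. Ke and Honorio [1] proposed a general framework for this task, the *$m$-degree Homogeneous Polynomial Models ($m$-HPMs)*. One observes an order-$m$ tensor with entries bounded by $B$ and total variance at most $\sigma^2$. Its mean is a polynomial, with coefficients $p$, in $n$ hidden labels. For an explicit function $F$, their main theorem states that a conic program recovers the labels with probability $1-O(1/n)$ if $F(m,p)>0$ and
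$$\frac{\Delta^2}{B^2}=\Omega\Big(\frac{\log n}{n}\Big),\qquad \frac{\Delta^2}{\sigma^2}=\Omega(n^{1-m}),\qquad \Delta:=2^{1-m}F(m,p)-p_0. \tag{1}$$
The model class places no condition on the dependence between entries, but the proof uses their independence. Some independence is indispensable (Section 5).

The fully independent case is well understood. Sharp thresholds are known for two Gaussian tensor models [2] and for hypergraph block models [3, 4], and optimal rates are known for weighted and tensor block models [5, 6]. The lowest degree $d$ of the signal governs the apparent computational difficulty [2, 7]. In order-$d$ tensor PCA, running time can be traded against signal strength [8–11], and polynomials of degree $k$ need a signal-to-noise ratio of order $(n/k)^{d/2-1}$ [12–14]. These lower bounds apply only to polynomials. Their relation to bounded independence is discussed in [15].

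In this paper we show that the same curve is an *information-theoretic* threshold when the entries are $k$-wise independent. To our knowledge no such threshold was known for planted partitions or spiked tensors.

**Summary of Our Contributions.**

- We prove that the conic program of [1] is exact under $k$-wise independence, with no condition on $\sigma^2$ (Theorem 1). For independent entries, (1) is replaced by $p_0^2/B^2\ge C\log n/n^{m-1}$. The theorem covers every degree of the signal and odd $m$.
- We give an estimator that removes the logarithmic loss for $k\le n^{1/2-\varepsilon}$ and needs only finite variances (Theorem 2). For constant $k$ it runs in polynomial time.
- We prove a matching lower bound against all estimators, for every $k\le n$ (Theorem 3).
- We show that the program of [1] is NP-hard for $m\ge4$, which was left open there (Lemma 1).

## 2 Problem Setting and Notation

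The order $m\ge2$ is fixed, and $n$ is even and sufficiently large. Constants $c,C>0$ depend only on $m$ unless stated otherwise, and may change from line to line. We write $\|\cdot\|_u$ for the $L^u$ norm of a random variable and $\mathcal B=\{x\in\{\pm1\}^n:\mathbf 1^\top x=0\}$.

For an order-$d$ tensor $T$, let $\|T\|_{\rm inj}$ be the maximum of $|\langle T,w_1\otimes\dots\otimes w_d\rangle|$ over unit vectors. If $T$ is symmetric, polarization gives $\|T\|_{\rm inj}\le C\max_{\|w\|=1}|\langle T,w^{\otimes d}\rangle|$. For an order-$m$ tensor $Z$, let $Z^{[d]}$ be the order-$d$ tensor obtained by averaging over the last $m-d$ indices.

We index the coefficients of [1] by degree, writing $q_t=p_{m-t}$, and put
$$\mu(x)_{i_1,\dots,i_m}=\sum_{U\subseteq[m]}q_{|U|}\prod_{s\in U}x_{i_s}.$$

**Definition 1 ($k$-wise independent $m$-HPM).** A random symmetric order-$m$ tensor $W$ with labels $y^*\in\mathcal B$ is an $m$-HPM [1] if it satisfies:

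- (P1) $\mathbb EW=\mu(y^*)$;
- (P2) $\mathbb E\|W-\mathbb EW\|_F^2\le\sigma^2$;
- (P3) every entry of $W$ lies in $[-B,B]$.

It is *$k$-wise independent* if in addition:

- (P4) any $k$ of the entries $W_{i_1,\dots,i_m}$ with $i_1\le\dots\le i_m$ are mutually independent.

We take $\sigma^2=n^mB^2$, so that (P2) follows from (P3). Under (P4), a polynomial of degree at most $k$ in the entries has the same expectation as if the entries were independent. Fully independent models satisfy (P4) with $k=n$.

Let $\mathrm{err}_k$ be the infimum, over all estimators $\hat y$, of the worst value of $\mathbb P(\hat y\ne\pm y^*)$ over $k$-wise independent models with given $n,p,B$. Our conditions involve
$$\mathrm{SNR}_t=\frac{n^{m-1}q_t^2}{B^2},\qquad \Gamma_k=\max_{1\le t\le m}\mathrm{SNR}_t\Big(\frac kn\Big)^{t/2-1},\qquad L=\log\frac{en}{k}.$$

## 3 Tensor Cones and Related Lemmas

This section collects three lemmas, which are proved in Appendix A.

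For even $d$, the Carathéodory cone $\mathcal V^{n,d}$ of [1] consists of the finite sums of tensors $w^{\otimes d}$. Let $\mathcal K_d$ be the set of $Y\in\mathcal V^{n,d}$ such that $\langle Y,\mathbf 1^{\otimes d}\rangle=0$ and $Y_{i_1,\dots,i_d}=1$ whenever every index occurs an even number of times. The program of [1] maximizes $\langle W,Y\rangle$ over $\mathcal K_m$.

**Lemma 1 (Feasible Set).** For even $d\ge4$, we have $\mathcal K_d=\operatorname{conv}\{x^{\otimes d}:x\in\mathcal B\}$, and linear optimization over $\mathcal K_d$ is NP-hard.

For odd $d$ we define $\mathcal K_d$ to be this convex hull. The next lemma replaces the Frobenius norm estimate used in [1].

**Lemma 2 (Tensor Norm under Limited Independence).** Let $2\le d\le m$, $4\le k\le n$ and $u=2\lfloor k/4\rfloor$. Let $Z$ be an order-$m$ tensor, not assumed symmetric, whose $n^m$ entries are centered, bounded by $2B$ and $k$-wise independent. Then $\tau=\max_{\|w\|=1}|\langle Z^{[d]},w^{\otimes d}\rangle|$ satisfies
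$$\|\tau\|_u^2\le Cn^{C/k}\,B^2n^{d-m}\,k\,(nL/k)^{d/2}.$$

The last lemma is used for the lower bound.

**Lemma 3 (Overlaps of Rank-one Tensors).** Let $1\le k\le n$, $u\le2k$ and $3\le t\le m$. Let $\xi_1,\dots,\xi_u$ be independent standard Gaussian vectors in $\mathbb R^{n/2}$, and put $G_{ab}=\langle\xi_a,\xi_b\rangle/\sqrt{n/2}$. Then
$$\Big\|\sum_{a\ne b}G_{ab}^t\Big\|_{2k}\le Ck^{t/2}.$$

## 4 Convex Relaxation and Analysis

We first give a deterministic condition for exactness, and then the statistical results.

### 4.1 Conic Relaxation

For a degree $d\ge1$ with $q_d\neq0$, consider
$$\text{maximize }\ \operatorname{sign}(q_d)\,\langle W^{[d]},Y\rangle\quad\text{subject to }\ Y\in\mathcal K_d. \tag{2}$$
For even $d=m$ and $p_0>0$, this is the program of [1]. For $d=2$ it is a semidefinite program, and for $d=1$ it is solved by sorting.

**Lemma 4 (Uniqueness Condition).** Assume (P1). Let $T=(W-\mathbb EW)^{[d]}$, $\alpha=\max_i|\langle T,e_i\otimes y^{*\otimes(d-1)}\rangle|$ and $\beta=\|T\|_{\rm inj}$. Then $y^{*\otimes d}$ is the unique solution of (2) if
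$$2d\,\alpha+2d(d-1)\,n^{d/2-1}\beta<|q_d|\,n^{d-1}.$$

### 4.2 Statistical Conditions of Exact Partitioning

**Theorem 1.** Let $W$ be a $k$-wise independent $m$-HPM with $4\le k\le n$, and let $1\le d\le m$. If
$$\mathrm{SNR}_d\ge Cn^{C/k}\Big(\log n+L^{d/2}(n/k)^{d/2-1}\Big),$$
then $y^{*\otimes d}$ is the unique solution of (2) with probability at least $1-2/n$.

**Theorem 2.** For $0<\varepsilon<1/2$ there is $C=C(m,\varepsilon)$ with the following property. Let $C\le k\le n^{1/2-\varepsilon}$. Suppose that $W$ satisfies (P1) and (P4), and that each entry has variance at most $B^2$. Suppose that the maximum defining $\Gamma_k$ is attained at some $d\ge3$, and that
$$\Gamma_k\ge Cn^{C/k}.$$
Then a randomized algorithm finds $\pm y^*$ in time $n^{O(k)}$, with probability at least $1-1/n$.

**Theorem 3.** Let $1\le k\le n$, $|q_0|\le B/2$, and $|q_t|\le2^{-m-2}B$ for all $t\ge1$.

(a) If $\max_{t\ge1}\mathrm{SNR}_t\le c\log n$, then $\mathrm{err}_k\ge1/2$.

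(b) If $q_1=q_2=0$, then $\mathrm{err}_k\ge1/(3R)$, where $R=\sum_{j=0}^k(C\Gamma_k)^{j/2}$.

*Proof Sketch.* Theorem 1 combines Lemmas 2 and 4. For Theorem 2 we estimate $y_i^*y_j^*$ by a polynomial of degree proportional to $k$, and take a majority over a constant number of copies. For Theorem 3(b) we hide a second, independent partition inside exactly $k$-wise independent noise. With probability $1/R$, the observation is then drawn from a law that is symmetric in the two partitions. Full proofs are in Appendices B, C and D.

Together these theorems give the threshold.

**Corollary 1 (Threshold).** Let $d$ be the least $t\ge1$ with $q_t\ne0$. Assume $|q_0|\le B/2$ and $|q_t|\le K|q_d|$ for all $t\ge1$. For $\log n\le k\le n$ put
$$\mathrm{SNR}^*=\log n+(n/k)^{d/2-1}.$$
With constants depending on $m,K,\varepsilon$:

1. If $\mathrm{SNR}_d\le c\,\mathrm{SNR}^*$, then $\mathrm{err}_k\ge1/4$.
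2. If $\mathrm{SNR}_d\ge CL^{d/2}\,\mathrm{SNR}^*$, then $\mathrm{err}_k\le2/n$.
3. The factor $L^{d/2}$ can be dropped if $d\le2$, or $k\le n^{1/2-\varepsilon}$, or $k\ge n/(\log n)^{1/m}$.

*Proof.* In item 1, the size condition of Theorem 3 holds because $\mathrm{SNR}^*\le2n^{m-1}$ and $c$ is small. If $\mathrm{SNR}^*\le2\log n$, use Theorem 3(a). Otherwise $d\ge3$ and $\Gamma_k\le2cK^2$, so $R\le4/3$ in Theorem 3(b).

Since $n^{C/k}\le e^C$, item 2 follows from Theorem 1. So do the first and last cases of item 3, where $L^{d/2}(n/k)^{d/2-1}\le C\log n$. The remaining case is Theorem 2. ∎

## 5 Discussions

**Relation to the theorem of Ke and Honorio.** In [1], $(n/2)^{m-1}F(m,p)$ is the minimum over $i$ of $y_i^*\langle\mathbb EW,e_i\otimes y^{*\otimes(m-1)}\rangle$. By balance, this expression equals $n^{m-1}(p_0+p_1y_i^*)$. Hence
$$F(m,p)=2^{m-1}(p_0-|p_1|),\qquad \Delta=-|p_1|.$$
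The proof in [1] needs $\Delta>0$, so it does not establish the stated theorem.

Without independence, the statement itself fails. Fix $p$ with $p_0>|p_1|>0$, and obtain $y'$ from $y^*$ by swapping two opposite labels. Let $W=\mu(y^*)+\zeta(\mu(y')-\mu(y^*))$, where $\zeta$ takes each of the values $\pm1$ with a constant probability $\delta$ and is zero otherwise. Then $B=O(1)$ and the total variance is $O(\delta n^{m-1})$, so (1) holds. But when $\zeta=1$, the objective is larger at $y'^{\otimes m}$ than at $y^{*\otimes m}$.

With independence, Theorem 1 implies the statement (for a large enough implied constant when $m=2$). Indeed, $F>0$ gives $p_0>|\Delta|$, so the first condition of (1) alone gives $\mathrm{SNR}_m\ge cn^{m-2}\log n$. For $m\ge4$, a sufficiently large constant $k$ is then enough. Polynomial time is also enough: we have $\Gamma_k\ge cn$, so we can use Theorem 2 if the maximizing degree is at least $3$, and Theorem 1 at that degree otherwise.

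**Small $k$.** A factor $n^{\Theta(1/k)}$ is necessary for failure probability $O(1/n)$. If $\Gamma_k\le cn^{1/k}$ in Theorem 3(b), then $R\le2\sqrt n$.

**Computation.** Take $d\ge3$ and $k=n^{o(1)}$ in Corollary 1. Recovery then requires $\mathrm{SNR}_d\ge n^{d/2-1-o(1)}$. For any fixed $\delta>0$, Theorem 2 with a large constant in place of $k$ succeeds in polynomial time at $n^{d/2-1+\delta}$. Thus the statistical and computational exponents coincide.

**What remains open.** For $d\ge3$ and $n^{1/2-\varepsilon}<k<n/(\log n)^{1/m}$, our bounds differ by a factor of at most $CL^{d/2}$. We also do not determine sharp constants, which [2–4] do for their fully independent models.

## 6 High-order Example Models

We revisit two examples of [1], with all tuples observed and hyperedges that are only $k$-wise independent, $k\ge\log n$. Both have $p_1=0$, so (1) never holds.

**Example Model 1 (High-order Counts).** Let $m=4$. A tuple whose minority group has size $l$ is a hyperedge with probability $\alpha_l$. Then $q_2=(\alpha_0-\alpha_2)/8$ and $q_4=(\alpha_0-4\alpha_1+3\alpha_2)/8$. Take $\alpha_0=\alpha_2=\frac12+\delta$ and $\alpha_1=\frac12-\delta$. The threshold is $\delta^2\asymp1/(n^2k)$ for $k\le n^{1/2-\varepsilon}$, and $\delta^2\asymp\log n/n^3$ for $k=n$. The hard instances of Theorem 3 are $\{0,1\}$-valued here, so they are hypergraphs.

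**Example Model 2 (Minimum Bisection).** Let $m$ be even. A tuple is a hyperedge if its labels agree after each is flipped independently with probability $\eta$. Then $q_2=2^{1-m}(1-2\eta)^2$. The semidefinite program (2) with $d=2$ is exact with high probability once $(1-2\eta)^4\ge C\log n/n^{m-1}$.

## A Proofs of Tensor Lemmas

**Proof of Lemma 1.** The convex hull is clearly contained in $\mathcal K_d$. Conversely, let $Y=\sum_sw_s^{\otimes d}\in\mathcal K_d$. The form $\varphi(w)=(w_i^2-w_j^2)^2\|w\|^{d-4}$ is nonnegative and has only even exponents. The constraints therefore give $\sum_s\varphi(w_s)=\varphi(\mathbf 1)=0$. Hence $w_s=c_sx_s$ for sign vectors $x_s$, and $\sum_sc_s^d=Y_{1,\dots,1}=1$. Finally, $\sum_sc_s^d(\mathbf 1^\top x_s)^d=0$ forces $x_s\in\mathcal B$ whenever $c_s\ne0$.

For an adjacency matrix $A$, the symmetrization of $A\otimes I^{\otimes(d/2-1)}$ has inner product $n^{d/2-1}x^\top Ax$ with $x^{\otimes d}$. Maximizing this is Minimum Bisection, which is NP-hard [16]. ∎

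**Proof of Lemma 2.** We use the lift of [8, 9], Buchholz's moment bound [17], and the Cauchy–Schwarz step for odd orders as in [18]. Write $T=Z^{[d]}$, $v=B^2n^{d-m}$, $a=\lfloor d/2\rfloor$, $\ell=\lceil k/L\rceil$ and $\rho=2nL/k$.

*The lift.* On the symmetric subspace of $(\mathbb R^n)^{\otimes\ell}$, let $E_{ij}$ be the average, over the $\ell$ factors, of $e_ie_j^\top$ acting on that factor. Swapping two factors is the identity on this subspace, so $\sum_{i,j}E_{ij}E_{ji}=\frac{n+\ell-1}{\ell}I\preceq\rho I$. The symmetric matrices $A_{ij}=(E_{ij}+E_{ji})/2$ satisfy $A_{ij}^2\preceq(E_{ij}E_{ji}+E_{ji}E_{ij})/2$.

For $J=(i_1,j_1,\dots,i_a,j_a)$ let $A_J=\bigotimes_sA_{i_sj_s}$. For an order-$2a$ tensor $U$ let $K(U)=\sum_JU_JA_J$. If $w$ is a unit vector and $\omega=w^{\otimes\ell a}$, then
$$\sum_JA_J^2\preceq\rho^aI,\qquad\langle U,w^{\otimes2a}\rangle=\omega^\top K(U)\,\omega.$$
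These matrices have dimension $D=\binom{n+\ell-1}{\ell}^a$, and
$$\log D\le a\ell\log(2en/\ell)\le2a\ell L\le2a(k+L).$$
Since $u\ge k/4$, we get $D^{1/u}\le Cn^{C/k}$.

*Gaussian moments.* Let $G_1,\dots,G_n$ be independent copies of $K(U)$, where $U$ has independent standard Gaussian entries. Let $g\in\mathbb R^n$ be standard Gaussian. Then
$$|\mathbb E\operatorname{tr}G_{i_1}\cdots G_{i_u}|\le D\rho^{au/2}\,\mathbb Eg_{i_1}\cdots g_{i_u}. \tag{3}$$
To see this, expand the expected product by Wick's formula. There are $\mathbb Eg_{i_1}\cdots g_{i_u}$ admissible pairings. Each contributes $\sum A_{J_1}\cdots A_{J_u}$, summed over indices that agree within pairs. This sum is a product of $u$ operators of norm at most $\rho^{a/2}$. One member of each pair applies $V=\sum_JA_J\otimes e_J$, creating an auxiliary tensor factor, and the other applies $V^\top$ to remove that factor.

*Comparison.* A centered variable in $[-2B,2B]$ is dominated in convex order by a uniform sign times $2B$, and hence by $\sqrt{2\pi}B$ times a standard Gaussian. So for independent entries and a function that is convex in each entry, this substitution can only increase the expectation. It turns $T$ into a tensor of independent Gaussians with variance $2\pi v$.

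*Even $d$.* We have $\tau^u\le\operatorname{tr}K(T)^u$, a convex polynomial of degree $u\le k$. We may treat the entries as independent, compare, and apply (3). This gives $\mathbb E\tau^u\le D(2\pi v\rho^au)^{u/2}$, as required.

*Odd $d$.* Let $T_1,\dots,T_n$ be the slices along the first index. By Cauchy–Schwarz, $\langle T,w^{\otimes d}\rangle^2\le\sum_i\langle T_i,w^{\otimes2a}\rangle^2$. Expand the right side in the entries $Z_{iJR}$, where $R\in[n]^{m-d}$. The squares of single entries contribute at most $4vn$. Hence $\tau^2\le4vn+\|Q\|$, where
$$Q=n^{2(d-m)}\sum_i\sum_{(J,R)\ne(J',R')}Z_{iJR}Z_{iJ'R'}\,A_J\otimes A_{J'}.$$
The polynomial $\operatorname{tr}Q^u$ has degree $2u\le k$, so we may again treat the entries as independent.

Let $T'$ be formed from an independent copy $Z'$. Standard decoupling gives
$$\mathbb E\operatorname{tr}Q^u\le\mathbb E\operatorname{tr}\Big(4\sum_iK(T_i)\otimes K(T_i')\Big)^u.$$
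Indeed, $Q$ is four times the average, over uniformly random sets $S$ of entries, of its $S\times S^c$ part. That part is distributed as the conditional expectation of the decoupled sum given $Z_S$ and $Z'_{S^c}$. Jensen's inequality applies to both averages.

Gaussian comparison and (3) now give, with $g'$ an independent copy of $g$,
$$\mathbb E\operatorname{tr}Q^u\le(8\pi v)^u\sum_{i_1,\dots,i_u}(\mathbb E\operatorname{tr}G_{i_1}\cdots G_{i_u})^2\le(8\pi v\rho^a)^uD^2\,\mathbb E\langle g,g'\rangle^u.$$
Finally, $\|\langle g,g'\rangle\|_u\le\sqrt{u(n+u)}\le\sqrt{2kn}\le k\rho^{1/2}$ and $n\le k\rho^{d/2}$. Therefore $\|\tau^2\|_u\le CD^{2/u}vk\rho^{d/2}$. ∎

**Proof of Lemma 3.** We use Pisier's inequality [19]: a locally Lipschitz function $\Phi$ of a standard Gaussian vector satisfies
$$\|\Phi-\mathbb E\Phi\|_s\le C\sqrt s\,\big\||\nabla\Phi|\big\|_s\qquad(s\ge2). \tag{4}$$
Let $\Xi$ have rows $\xi_a$. The derivative of the map $\Xi\mapsto(G_{ab})_{a\ne b}$ has Euclidean operator norm at most $\kappa=2\|\Xi\|_{\rm op}/\sqrt{n/2}$. Since $\mathbb E\|\Xi\|_{\rm op}\le\sqrt u+\sqrt{n/2}$ and $k\le n$, inequality (4) gives $\|\kappa\|_{2mk}\le C$.

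The function $\Phi_0=(\sum_{a\ne b}G_{ab}^4)^{1/4}$ has $|\nabla\Phi_0|\le\kappa$ and $\mathbb E\Phi_0\le C\sqrt u$. So $\|\Phi_0\|_{2mk}\le C\sqrt k$ by (4).

Now let $\Phi=\sum_{a\ne b}G_{ab}^t$. As $2t-2\ge4$,
$$|\nabla\Phi|\le t\kappa\Big(\sum_{a\ne b}G_{ab}^{2t-2}\Big)^{1/2}\le t\kappa\,\Phi_0^{t-1}.$$
Hölder's inequality and (4) give $\|\Phi-\mathbb E\Phi\|_{2k}\le Ck^{t/2}$. For $t=3$ we have $\mathbb E\Phi=0$. For $t\ge4$ we have $|\mathbb E\Phi|\le Cu^2\le Ck^{t/2}$. ∎

## B Proof of Theorem 1

In the remaining proofs we write $y=y^*$.

**Proof of Lemma 4.** We may assume $q_d>0$. First let $d\ne2$. By Lemma 1 it suffices to compare $y$ with each $x\in\mathcal B$ such that $x^{\otimes d}\ne y^{\otimes d}$. For even $d$ we may assume $\langle x,y\rangle\ge0$. Let $x$ and $y$ differ in $s\ge1$ places. By balance,
$$\langle\mathbb EW^{[d]},y^{\otimes d}-x^{\otimes d}\rangle=q_d\big(n^d-(n-2s)^d\big)\ge q_dn^{d-1}s.$$
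The vector $x-y$ has $\ell_1$ norm $2s$ and squared length $4s$. The segment from $y$ to $x$ lies in the ball of radius $\sqrt n$. Taylor's formula at $y$ therefore gives
$$|\langle T,x^{\otimes d}-y^{\otimes d}\rangle|\le2ds\,\alpha+2d(d-1)s\,n^{d/2-1}\beta<q_dn^{d-1}s.$$

For $d=2$ we use the usual dual certificate [20]. Put
$$A=q_2(nI-yy^\top)+\operatorname{diag}\big(y_i(Ty)_i\big)-T.$$
Then $Ay=0$, and $A$ is positive definite on $y^\perp$ because $\alpha+\beta<q_2n$. Every $Y\in\mathcal K_2$ is positive semidefinite, with unit diagonal and $Y\mathbf 1=0$. Hence $\langle W^{[2]},yy^\top-Y\rangle=\langle A,Y\rangle\ge0$, with equality only for $Y=yy^\top$. ∎

**Proof of Theorem 1.** Each of the $n$ linear forms in $\alpha$ involves at most $n^{m-1}$ distinct entries, with coefficients at most $m!\,n^{d-m}$ in absolute value. Let $s$ be the largest even integer not exceeding $\min(k,\log n)$. By (P4) and the sub-Gaussian moment bound, each form has $L^s$ norm at most $CB\sqrt s\,n^{d-1-(m-1)/2}$. Markov's inequality and a union bound give, with probability at least $1-1/n$,
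$$\frac{\alpha^2}{q_d^2n^{2d-2}}\le\frac{Cs\,n^{4/s}}{\mathrm{SNR}_d}\le\frac{Cn^{C/k}\log n}{\mathrm{SNR}_d}.$$

To bound $\beta$, split $W-\mathbb EW$ into $m!$ tensors according to the permutation that stably sorts the index tuple. Each piece contains each sorted entry at most once, so Lemma 2 applies to it. Polarization, the triangle inequality and Markov's inequality give, with probability at least $1-1/n$,
$$\frac{\beta^2}{q_d^2n^{d}}\le\frac{Cn^{C/k}L^{d/2}(n/k)^{d/2-1}}{\mathrm{SNR}_d}.$$
This bound is needed only for $d\ge2$. Lemma 4 finishes the proof. ∎

## C Proof of Theorem 2

We count hypergraphs in which every vertex other than two roots has degree two, an idea used by Li [11]. His hypergraphs are chains of about $\log n$ pieces. We match vertices across a constant fraction of the whole chain, which avoids losing a factor $\log n$ in the degree. Constants in this appendix may depend on $\varepsilon$.

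Put $J=\lceil3/\varepsilon\rceil$ and $r=4\lfloor k/(8J)\rfloor$, so that $ck\le r\le k/(2J)$. Fix two distinct vertices $i,j$, called the *roots*. We estimate $y_iy_j$.

**Step 1: reduction to a rank-one mean.** From the other vertices, choose $2J-1$ disjoint *frames* uniformly at random. A frame consists of three pools $\mathcal P_0,\mathcal P_1,\mathcal P_2$, each of $N$ ordered pairs of vertices, and sets $U_1,\dots,U_{m-d}$, each of $N$ vertices. All these vertices are distinct, and $N=\lfloor(n-2)/(2J(m+6))\rfloor$.

For a pair $\pi=(\pi^+,\pi^-)$ let $z_\pi=(y_{\pi^+}-y_{\pi^-})/2$, and call $\pi$ *active* if $z_\pi\ne0$. Let $\bar y_s$ be the mean label on $U_s$. By the bounded differences inequality for random permutations, with probability at least $1-n^{-3}$ every pool has at least $N/3$ active pairs and all $|\bar y_s|\le n^{-1/3}$. Condition on such frames, and consider one of them.

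An *edge* is a set $S$ consisting of $d$ pairs, or of $d-1$ pairs and one root. Choose one vertex from each pair of $S$ and one from each $U_s$. Together with the root, if there is one, these vertices index an entry of $W$. Multiply this entry by $-1$ for each chosen $\pi^-$, and let $X_S$ be the average over all choices. Different edges use disjoint sets of entries, and so do different frames. Also $\operatorname{Var}X_S\le v:=B^2N^{d-m}$.

The signed average removes every monomial in (P1) that misses a pair. Put
$$\lambda_t=\sum_{V\subseteq[m-d]}q_{t+|V|}\prod_{s\in V}\bar y_s\qquad(t=d-1,\,d).$$
Then $\mathbb EX_S=\lambda_d\prod_\pi z_\pi$ if $S$ has no root, and $\mathbb EX_S=(\lambda_{d-1}+\lambda_dy_i)\prod_\pi z_\pi$ if $S$ has root $i$.

The choice of $d$ gives $|q_{d+s}|\le n^{s/4}|q_d|$ for $s\ge0$, and $|q_{d-1}|\le n^{-1/8}|q_d|$. Hence $\lambda:=\lambda_d=(1+o(1))q_d$ and $\lambda_{d-1}=o(|q_d|)$. Define $z_i=y_i+\lambda_{d-1}/\lambda=y_i+o(1)$, and likewise $z_j$. For every edge we now have
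$$\mathbb EX_S=\lambda\prod_{\pi\in S}z_\pi,$$
where the product includes the root.

**Step 2: the polynomial.** Let $h=(d-2)r/4$. A *configuration* $H$ consists of:

- a path $i=\pi_0,\pi_1,\dots,\pi_r=j$, where $\pi_1,\dots,\pi_{r-1}\in\mathcal P_0$ are distinct;
- a word $w^1w^2w^3w^4$, where $w^1$ and $w^3$ list $h$ distinct elements of $\mathcal P_1$ and $\mathcal P_2$ respectively, $w^2$ is a rearrangement of $w^1$, and $w^4$ is a rearrangement of $w^3$.

Its $t$-th edge consists of $\pi_{t-1}$, $\pi_t$ and the $t$-th block of $d-2$ letters of the word. These $r$ edges are distinct, and every pair used lies in exactly two of them. Define
$$M=\sum_H\prod_{S\in H}X_S.$$
Then $\mathbb EM=\lambda^rz_iz_j\,\mathcal N$, where $\mathcal N$ counts the configurations using only active pairs. Since $r$ is even, $\mathbb EM$ has the sign of $y_iy_j$.

**Step 3: the variance.** For a set $A$ of edges, let $\mathcal N_A$ count the configurations that contain $A$ and in which all pairs not occurring in $A$ are active. Expand $M$ in the products $\prod_{S\in A}(X_S-\mathbb EX_S)$. These are orthogonal by (P4), and the coefficient of $A$ is at most $4|\lambda|^{r-|A|}\mathcal N_A$ in absolute value. Thus
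$$\frac{\operatorname{Var}M}{(\mathbb EM)^2}\le C\sum_{A\ne\emptyset}\Big(\frac v{\lambda^2}\Big)^{|A|}\Big(\frac{\mathcal N_A}{\mathcal N}\Big)^2. \tag{5}$$

A configuration is specified by a *pattern*, meaning the two rearrangements, and an injective assignment of pairs to $r-1+2h$ *slots*. Each slot always has at least $N/6$ active pairs available. So, for a fixed pattern and relative to the number of all-active assignments:

- allowing arbitrary pairs in $t$ slots multiplies the count by at most $6^t$;
- prescribing the pairs in $t$ slots multiplies the count by at most $(6/N)^t$.

In (5), write one factor $\mathcal N_A$ as a sum over configurations $H$. Let $I\subseteq[r]$ be the set of positions of $A$ in $H$, and let $s=|I|$. By the first rule, at most $6^{ds}\mathcal N$ configurations arise for each $I$.

We next bound the other factor. Let $f$ be the number of maximal intervals of $I$ containing neither $1$ nor $r$. Let $a$ and $b$ be the numbers of pairs from $\mathcal P_1\cup\mathcal P_2$ that occur twice and once in $A$, so that $2a+b=(d-2)s$. To build a configuration containing $A$:

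- Place the intervals. Those containing a root keep their positions, and each other interval needs a position and a direction. There are at most $(2r)^f$ choices.
- Order the letters within each edge, in at most $(d!)^s$ ways.
- Choose a pattern that matches the $a$ repeated letters. Since $h(h-1)\cdots(h-t+1)\ge(h/e)^t$ for $t\le h$, the fraction of such patterns is at most $(e/h)^a$.
- Fill the slots. Of these, $s+f+a+b$ are prescribed, or one fewer if $s=r$.

By the second rule,
$$\frac{\mathcal N_A}{\mathcal N}\le C^s\Big(\frac rN\Big)^{f+b/2}\big(N^{d/2}r^{d/2-1}\big)^{-s}N^{\mathbf 1[s=r]}.$$

There are at most $r^f2^{s+f+1}$ sets $I$ with given $s$ and $f$, as one sees by choosing the starting points and lengths of the intervals. Collect the factors that are raised to the power $s$ into
$$\theta=\frac{Cv}{\lambda^2N^{d/2}r^{d/2-1}}\le\frac C{\Gamma_k}.$$
By hypothesis we may assume $\theta\le\frac12n^{-8/r}$. The terms of (5) fall into three groups.

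- Terms with $f\ge1$ contribute at most $C\sum_{s,f\ge1}\theta^s(2r^2/N)^f\le Cr^2/N$.
- If $f=0$ and $s\le r/4$, then $I$ lies in the first and last quarters of $[r]$. These use different pools for their letters, so $a=0$ and $b\ge1$. Such terms contribute at most $C\sqrt{r/N}$.
- Terms with $f=0$ and $s>r/4$ contribute at most $CN\theta^{r/4}\le C/n$.

Since $r\le n^{1/2-\varepsilon}$, we obtain $\operatorname{Var}M\le Cn^{-\varepsilon}(\mathbb EM)^2$.

**Step 4: the majority.** Output the majority sign of $M$ over the $2J-1$ frames. If it is wrong, then $(M/\mathbb EM-1)^2\ge1$ in at least $J$ frames. For any fixed $J$ frames, the product of these squares has degree at most $2rJ\le k$, and its factors use disjoint entries. Its expectation therefore factorizes, and is at most $Cn^{-\varepsilon J}\le Cn^{-3}$.

By Markov's inequality, $y_iy_j$ is estimated incorrectly with probability at most $Cn^{-3}$. Take $i=1$ and a union bound over $j$. Enumerating the configurations takes time $n^{O(k)}$. ∎

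## D Proof of Theorem 3

Let $\mathcal I$ be the set of sorted index tuples. Put $\nu(x)=\mu(x)-q_0\mathbf 1^{\otimes m}$, so that $|\nu_I(x)|\le B/4$. All models below have entries in $\{q_0\pm B/2\}$, so they satisfy (P3).

**Part (a).** Take independent entries with means $\mu_I(y)$. Their two values have probabilities in $[1/4,3/4]$. Fix $y^0\in\mathcal B$, and swap one fixed positive label with each negative label in turn. This gives $n/2$ distinct partitions. Each changes at most $2n^{m-1}$ entries, so its law has Kullback–Leibler divergence at most $C\max_{t\ge1}\mathrm{SNR}_t$ from the law under $y^0$. Fano's inequality gives the claim.

**Part (b).** Let $x=(\xi,-\xi)\in\mathcal B$, with $\xi$ uniform on $\{\pm1\}^{n/2}$. Let $P_x$ be the product law on $b\in\{\pm1\}^{\mathcal I}$ with means $\theta_I(x)=4\nu_I(x)/B$, and let $P=\mathbb E_xP_x$. The main claim is the following:
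$$\text{there is a }k\text{-wise uniform law }P^*\text{ on }\{\pm1\}^{\mathcal I}\text{ with }P^*\ge P/R. \tag{6}$$
Like O'Donnell and Zhao [21], we use duality and hypercontractivity. Their general $L^2$ bound loses a factor $e^k$. We avoid this by estimating the degree-$j$ part of the density in $L^u$, with $u$ of order $k/j$.

The density of $P$ with respect to the uniform law is $\sum_j\Lambda_j$, where
$$\Lambda_j(b)=\sum_{A\subseteq\mathcal I,\ |A|=j}\mathbb E_x\prod_{I\in A}\theta_I(x)b_I.$$
Fix $1\le j\le k$. Put $u=2\lceil k/j\rceil\le2k$ and $s=ju/2\in[k,2k]$.

**Step 1: passage to Gaussian variables.** Let $w_I\ge1$ be the number of orderings of $I$, and let $\phi_I(x)=\sqrt{w_I}\,\theta_I(x)$. For a standard Gaussian $g\in\mathbb R^{\mathcal I}$, let $\Psi_j(g)$ be the coefficient of $z^j$ in
$$\mathbb E_x\exp\big(z\langle\phi(x),g\rangle-z^2\|\phi(x)\|^2/2\big).$$
In Hermite polynomials, $\Psi_j=\sum_{|\gamma|=j}\mathbb E_x[\phi^\gamma]\,\mathrm{He}_\gamma(g)/\gamma!$. Its conditional expectation given $b=\operatorname{sign}(g)$ has degree at most $j$ in $b$. The part of degree $j$ comes only from the multi-indices $\gamma\in\{0,1\}^{\mathcal I}$.

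In this multilinear polynomial, replace each $b_I$ by $\rho b_I/\sqrt{w_I}$. For $|\rho|\le1$ this is a noise operator, hence a contraction on $L^u$. We obtain an $L^u$-valued polynomial in $\rho$ of degree at most $j$, whose norm on $[-1,1]$ is at most $\|\Psi_j\|_u$. Its coefficient of $\rho^j$ is $(2/\pi)^{j/2}\Lambda_j$.

By Chebyshev's theorem, a real polynomial of degree $j$ bounded by $1$ on $[-1,1]$ has leading coefficient at most $2^{j-1}$ in absolute value. Applying this after a norming functional gives
$$\|\Lambda_j\|_u\le3^j\|\Psi_j\|_u.$$

**Step 2: the moment bound.** Let $x_a=(\xi_a,-\xi_a)$, for $a\in[u]$, be independent copies of $x$. By balance and $q_1=q_2=0$,
$$K_{ab}:=\langle\phi(x_a),\phi(x_b)\rangle=\frac{16}{B^2}\sum_{t=3}^m\binom mtq_t^2n^{m-t}\langle x_a,x_b\rangle^t=\sum_{t=3}^mc_tG_{ab}^t.$$
Here $G_{ab}=\langle\xi_a,\xi_b\rangle/\sqrt{n/2}$ and $0\le c_t\le C\Gamma_kk^{1-t/2}$.

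Integrating over $g$ shows that $\mathbb E\Psi_j^u$ is the coefficient of $z_1^j\cdots z_u^j$ in $\mathbb E\exp(\sum_{a<b}z_az_bK_{ab})$. Every $K_{ab}$ is a polynomial with nonnegative coefficients in the coordinates of the $\xi_a$, and all their mixed moments are nonnegative. So all coefficients of this series are nonnegative. Summing those of total degree $2s$ gives
$$\mathbb E\Psi_j^u\le\frac1{s!}\,\mathbb E\Big(\sum_{a<b}K_{ab}\Big)^s.$$
Gaussian moments dominate those of random signs, so the right side can only increase when the $\xi_a$ are made Gaussian. Lemma 3 then bounds it by $(C\Gamma_kk)^s/s!\le(C\Gamma_k)^s$. Therefore
$$\|\Lambda_j\|_u\le(C\Gamma_k)^{j/2}. \tag{7}$$

**Step 3: duality.** Let $f\ge0$ be a polynomial of degree at most $k$ on the cube. Under the uniform law, $\|f\|_2\le e^k\|f\|_1$ [22, Theorem 9.22]. Interpolation gives
$$\|f\|_{u/(u-1)}\le\|f\|_1^{1-2/u}\|f\|_2^{2/u}\le e^j\,\mathbb Ef.$$
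Apply Hölder's inequality and (7) to each degree $j$, with its own exponent $u$. This yields
$$\mathbb E_Pf=\sum_{j=0}^k\mathbb E[f\Lambda_j]\le R\,\mathbb Ef.$$
So the functional $f\mapsto\mathbb Ef-\mathbb E_Pf/R$, defined on polynomials of degree at most $k$, is nonnegative on the nonnegative ones. By Farkas' lemma it is integration against a nonnegative measure $\eta$ on the cube. The measure $P^*=P/R+\eta$ has the same moments as the uniform law up to degree $k$. This proves (6).

**Step 4: two indistinguishable partitions.** Given labels $y$, draw $b\sim P^*$. Then draw the entries $W_I\in\{q_0\pm B/2\}$ independently given $b$, with conditional means
$$q_0+\nu_I(y)+Bb_I/4.$$
These means lie in the permitted interval. Since $b$ is $k$-wise uniform, $W$ satisfies (P1) and (P4).

If $b$ were drawn from $P_x$, then $W$ would have the product law $Q_{x,y}$ with means $q_0+\nu_I(y)+\nu_I(x)$. Note that $Q_{x,y}=Q_{y,x}$. By (6), the actual law of $W$ is at least $R^{-1}\mathbb E_xQ_{x,y}$.

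Let $y$ be an independent copy of $x$. By this symmetry, the average error of any estimator is at least
$$\frac1{2R}\,\mathbb E_{x,y}\big[Q_{x,y}(\hat y\ne\pm y)+Q_{x,y}(\hat y\ne\pm x)\big]\ge\frac{\mathbb P(x\ne\pm y)}{2R}=\frac{1-2^{1-n/2}}{2R}\ge\frac1{3R}.$$
The worst-case error is at least this average. ∎
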